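# CONVEX FAMILIES OF EQUATIONS AND THE P-MATRIX COMPLEMENTARITY PROBLEM OVER CONVEX CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT—The complementarity problem is studied over a product of closed convex cones in $R^n$ that are accessible only through their projections. For normalized data whose matrix has the Cartesian P-property with modulus $\mu$, the solution can be located within $\varepsilon$ by $O(n^2\log(2/\mu\varepsilon))$ projections. This follows from a general theorem on convex families of Lipschitz equations with stably unique solutions, which also covers nonexpansive maps in every known norm. These bounds count oracle calls, not time.

When the factors have bounded dimension, the problem is equivalent in polynomial time to the P-matrix problem over the nonnegative orthant.

**1. Introduction.** Fix a decomposition $R^n=R^{d_1}\times\cdots\times R^{d_m}$, and write $u_i$ for the $i$-th block of a vector $u$. The Euclidean norm and its operator norm are denoted by $|\cdot|$. The *polar* of a cone $K$ is
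$$K^*=\{w;\ z\in K\Rightarrow (z,w)\ge0\}.$$
Our subject is the

*Complementarity Problem over a Product of Cones:* Let $K_i\subset R^{d_i}$ be closed convex cones, $K=K_1\times\cdots\times K_m$, $M\in R^{n\times n}$ and $q\in R^n$. Find $z$ such that
$$z\in K,\qquad w=q+Mz\in K^*,\qquad (z,w)=0.\tag{1}$$

The matrix $M$ has the *Cartesian P-property*, with modulus $\mu>0$, if
$$\max_i\,(u_i,(Mu)_i)\ge\mu|u|^2\quad\text{for all }u.\tag{2}$$
See [2], [9, Section 3.5]. For $m=1$ these are the positive definite matrices, not necessarily symmetric. For $d_1=\cdots=d_m=1$ they are the P-matrices, and (1) with $K=R^n_+$ is the *real P-matrix problem*. Complex cones are included by identifying $C^k$ with $R^{2k}$.

Berman [1] used quadratic programming duality to show that (1) is solvable if it is consistent, $M$ is positive semidefinite and $K$ is polyhedral. He also suggested carrying the other matrix classes of the real theory over to cones. As regards existence and uniqueness, (2) does this for all cones at once. The question left is how much one must learn about the cones in order to find the solution.

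We suppose that $M$, $q$ and $\mu$ are given, and that $K$ is known only through an oracle which approximates the projection $\Pi$ onto $K$. For positive definite $M$, each call excludes a half space, and cutting plane methods apply. Under (2), a call gives a valid cut in some block, but does not tell which. Nested search then costs a number of calls exponential in $m$. For symmetric cones there are interior point methods, but their bounds are polynomial in the handicap of $M$, which can be exponentially large. See [16], and [17] for the orthant.

The purpose of this paper is to show that polynomially many calls nevertheless suffice, for every matrix satisfying (2) and every product of cones. The reason is that the equations which could represent (1) form a convex set.

In Section 2 we prove that a zero of an unknown member of a known convex family of Lipschitz maps can be approximated with polynomially many evaluations. The hypotheses are a boundary condition and stable uniqueness of the zero.

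Section 3 applies this to (1). For rational polyhedral cones it gives the exact solution, with a bound independent of the number of generators. Over bounded sets it also covers the Cartesian $P_0$-matrices, with no modulus.

In Section 4 running time is counted. For factors of bounded dimension, (1) is reduced in polynomial time to the real P-matrix problem.

Section 5 treats nonexpansive maps in an arbitrary norm. It also rules out a class of black-box proofs of the conjecture [11] that the real P-matrix problem is UEOPL-hard.

The closest earlier work concerns contractions. Polynomial bounds on the number of evaluations were obtained for the Euclidean norm in [19], for $\ell_\infty$ by Chen, Li and Yannakakis [3], and for all $\ell_p$ by Haslebacher, Lill, Schnider and Weber [13]. Polynomial time has since been reached for even $p$ [8] and for $\ell_\infty$; see [10] for an account of OpenAI's algorithm. From [3, 13] we take the plan of choosing, by a topological argument, a query that eliminates a fixed share of the candidates. That plan in turn recalls Rado's centerpoint theorem [18] and the halving algorithm [15]. The new point is that convexity of the family can replace all the geometry of the norm. The equations representing (1) are not assumed to be contractions or to be monotone.

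Outside Section 4, no bound is claimed on the work done between calls. In particular, we do not obtain a polynomial time algorithm for the real P-matrix problem.

**2. Convex families of equations.** Let $B$ be the closed unit ball of a norm $\|\cdot\|$ on $R^n$. A point $x$ is a *$\delta$-zero* of $F$ if $\|F(x)\|\le\delta$. An *evaluation with error $\delta$* at $a$ returns some $y$ with $\|y-F(a)\|\le\delta$. A *strategy* is a deterministic rule for choosing each point of evaluation from the earlier answers. It may depend on the family, but not on the unknown member.

THEOREM 1. *Let $0<\delta\le\varepsilon\le1\le\Lambda$, and let $\mathcal F$ be a convex set of maps $B\to R^n$ such that*

(a) *every member has Lipschitz constant at most $\Lambda$;*

(b) *no member has a $\delta$-zero on $\partial B$, and some member $F_0$ has nonzero degree on $B$ with respect to $0$;*

(c) *any two $\delta$-zeros of the same member are at distance at most $\varepsilon$.*

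*Then there is a strategy which finds a $4\Lambda\varepsilon$-zero of any $F\in\mathcal F$ with at most*
$$1+n(n+1)\ln(6\Lambda/\delta)$$
*evaluations with error $\delta/2$.*

**Proof.** Put $\rho=\delta/2\Lambda$, and let $X$ be a maximal subset of $B$ whose points are at mutual distances at least $\rho$. Comparison of volumes gives
$$\#X\le(1+2/\rho)^n\le(6\Lambda/\delta)^n.$$
Every point of $B$ is at distance less than $\rho$ from $X$. So there is a continuous partition of unity $(\varphi_a)_{a\in X}$ on $B$ with $\varphi_a(x)=0$ for $\|x-a\|\ge\rho$.

Say that an answer $y$ at $a\in X$ *admits* $h\in X$ if some $G\in\mathcal F$ satisfies
$$\|G(a)-y\|\le\delta/2,\qquad\|G(h)\|\le\delta.$$
Call $y$ *large* if $\|y\|>3\Lambda\varepsilon$. The main step is the following statement.

(∗) *For every nonempty $H\subset X$ there is $a\in X$ at which each large answer admits at most $\frac n{n+1}\#H$ points of $H$.*

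Suppose this fails. Then at every $a\in X$ there is a large answer $y(a)$ which admits all but fewer than $\#H/(n+1)$ points of $H$. In particular there is $F_a\in\mathcal F$ with $\|F_a(a)-y(a)\|\le\delta/2$. Put
$$Y(x)=\sum_a\varphi_a(x)\,y(a).$$

Fix $x\in\partial B$ and $0\le t\le1$. By (a), the vector $tY(x)+(1-t)F_0(x)$ is within $\Lambda\rho+\delta/2=\delta$ of the value at $x$ of the map
$$t\sum_a\varphi_a(x)F_a+(1-t)F_0.$$
This map belongs to $\mathcal F$, so by (b) the vector is not zero. Hence $Y$ has the degree of $F_0$, and therefore vanishes at some $x\in B$.

By Carathéodory's theorem there are $a_0,\dots,a_n\in X$, all within $\rho$ of this $x$, and weights $\lambda_k\ge0$ of sum $1$, with
$$\sum_{k=0}^n\lambda_k\,y(a_k)=0.$$
Each of these $n+1$ answers rejects fewer than $\#H/(n+1)$ points of $H$. Some $h\in H$ is thus admitted by all of them. Let $G_0,\dots,G_n\in\mathcal F$ be the corresponding maps, and let $G=\sum\lambda_kG_k\in\mathcal F$. Then $\|G(h)\|\le\delta$ and
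$$\|G(x)\|=\Big\|\sum_k\lambda_k\big(G_k(x)-y(a_k)\big)\Big\|\le\Lambda\rho+\delta/2=\delta.$$
By (c), $\|x-h\|\le\varepsilon$. Consequently
$$\|y(a_0)\|\le\delta/2+\|G_0(a_0)-G_0(h)\|+\delta\le\Lambda\varepsilon+2\delta\le3\Lambda\varepsilon.$$
This contradicts the choice of $y(a_0)$, and proves (∗).

The strategy keeps the set $H$ of points admitted by all answers so far, starting with $H=X$. It evaluates at a point given by (∗), and stops at the first answer which is not large. The point last evaluated is then a $4\Lambda\varepsilon$-zero.

By convexity and (b), the unknown $F$ has the degree of $F_0$, and so has a zero. A point of $X$ within $\rho$ of this zero is admitted by every answer, with $G=F$. Therefore after $k$ large answers
$$1\le\#H\le e^{-k/(n+1)}\,\#X,$$
which gives the bound. □

Notice that (c) cannot be dropped. The Lipschitz self-maps of a cube form a convex set, and approximating their fixed points takes exponentially many evaluations [14].

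The following special case is the one most often needed.

THEOREM 2. *Let $0<\varepsilon\le1\le\kappa$, and let $\mathcal F$ be a nonempty convex set of maps $B\to R^n$ which satisfy*
$$\kappa^{-1}\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|,\qquad\|F(0)\|\le1/2\kappa.$$
*Then every member has exactly one zero. It can be located within $\varepsilon$ by at most $1+n(n+1)\ln(48\kappa^4/\varepsilon)$ evaluations with error $\varepsilon/16\kappa^3$.*

**Proof.** For $x\in\partial B$ and $0\le t\le1$ we have $\|F(x)-tF(0)\|\ge1/2\kappa$ and $F(x)-F(-tx)\ne0$. So $F$ is homotopic, without zeros on $\partial B$, to the odd map $F(x)-F(-x)$. By Borsuk's theorem its degree is odd.

Apply Theorem 1 with $\Lambda=\kappa$, with $\delta=\varepsilon/8\kappa^3$, and with $\varepsilon/4\kappa^2$ in place of $\varepsilon$. It returns an $(\varepsilon/\kappa)$-zero, and such a point is within $\varepsilon$ of the zero. □

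**3. The complementarity problem over unknown cones.** Positive multiples of $M$ and $q$ give equivalent problems, so we normalize to $|M|\le1$ and $|q|\le1$. Then $\mu\le1$. The solutions of (1) are the zeros of $z-\Pi(z-Mz-q)$; see [9, Section 1.5].

The equivalence in the next theorem is essentially known; compare [9, Theorem 3.5.10]. It is included to show that the bound covers all the matrices for which uniqueness holds regardless of the cones.

THEOREM 3. *Let $|M|\le1$. The following are equivalent:*

(a) *$M$ has the Cartesian P-property.*

(b) *Problem (1) has exactly one solution for every $q$ and every choice of closed convex cones $K_i$.*

*If (2) holds, $|q|\le1$ and $0<\varepsilon\le1$, then the solution can be located within $\varepsilon$ by*
$$O\big(n^2\log(2/\mu\varepsilon)\big)$$
*evaluations of $\Pi$ with error $\mu^3\varepsilon/500$. The implied constant is absolute.*

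**Proof.** (b)⇒(a). If (a) fails, then by compactness some $u\ne0$ has $(u_i,(Mu)_i)\le0$ for all $i$. Take $K_i=R_+u_i$ and $q=-Mu$. Both $u$ and $0$ solve (1).

(a)⇒(b), and the bound. We may suppose $|q|\le1$. Consider all maps $\pi(p)=(\pi_1(p_1),\dots,\pi_m(p_m))$ such that $\pi(0)=0$ and each $2\pi_i-I$ is nonexpansive. They form a convex set which contains $\Pi$. Hence the maps
$$F_\pi(z)=z-\pi(z-Mz-q)$$
also form a convex set.

Let $u=z-z'$ and $r=F_\pi(z)-F_\pi(z')$. The two arguments of $\pi$ differ by $u-Mu$, and its two values differ by $u-r$. The condition on $\pi_i$ therefore reads
$$\big(u_i-r_i,\ r_i-(Mu)_i\big)\ge0.$$
It follows that $(u_i,(Mu)_i)\le(r_i,u_i+(Mu)_i)\le2|r||u|$ for every $i$. By (2), and since $\pi$ is nonexpansive,
$$\tfrac12\mu\,|z-z'|\le|F_\pi(z)-F_\pi(z')|\le3\,|z-z'|.\tag{3}$$

Also $|F_\pi(0)|\le1$. With $R=6/\mu$, the maps $x\mapsto F_\pi(Rx)/R$ satisfy the hypotheses of Theorem 2 with $\kappa=3/\mu$. So $F_\Pi$ has a zero, which is unique by (3). Theorem 2, with accuracy $\varepsilon/R$, gives the bound. Each evaluation uses one projection. □

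Notice that the bound holds, with the same proof, when the $K_i$ are any closed convex sets containing $0$ and one seeks the zero of $F_\Pi$.

For polyhedral cones, the setting of [1], the solution can be found exactly.

THEOREM 4. *Let $M$ and $q$ be rational, of binary length $L$, with $|M|,|q|\le1$, and let (2) hold. Suppose each $K_i$ is generated by an unknown set of integer vectors with entries at most $2^L$ in absolute value. Then the exact solution of (1) is determined by a number of evaluations of $\Pi$ polynomial in $n$, $L$ and $\log(1/\mu)$, whatever the number of generators.*

**Proof.** Write each block $z_i$ of the solution as a positive combination of linearly independent generators. Collect these in a block diagonal matrix $A$, so that $z=A\lambda$. Complementarity gives $A^T(q+MA\lambda)=0$.

If $A^TMA\xi=0$, then $u=A\xi$ has $(u_i,(Mu)_i)=0$ for all $i$. So $u=0$ by (2), and $\xi=0$. Thus $A^TMA$ is nonsingular. By Cramer's rule the coordinates of $z$ have denominators at most $D$, where $\log D$ is polynomial in $n$ and $L$. An approximation within $1/3D^2$ determines them. □

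Over bounded sets the modulus can be dispensed with. A *compression* of $M$ is an $m\times m$ matrix $U^TMU$, where the $i$-th column of $U$ is a unit vector in the $i$-th block.

LEMMA. *Let $|M|\le1$, and suppose that all principal minors of all compressions of $M$ are at least $\Delta$, where $0<\Delta\le1$. Then (2) holds with $\mu=\Delta^2/m4^m$.*

**Proof.** Suppose a unit vector $u$ violates (2). Write $u=Ux$ and put $A=U^TMU$. Then $|x|=1$ and $x_i(Ax)_i<\mu$ for all $i$.

Either $x_i$ and $(Ax)_i$ have opposite signs, or one of them is at most $\sqrt\mu$ in absolute value. In both cases there is $t_i\in[0,1]$ with
$$|t_ix_i+(1-t_i)(Ax)_i|\le\sqrt\mu.$$
With $T=\operatorname{diag}(t_i)$, the matrix $T+(I-T)A$ thus has a singular value at most $\sqrt{m\mu}=\Delta/2^m$. Its norm is at most $2$, so its determinant is at most $\Delta/2$ in absolute value. But this determinant is a convex combination of $1$ and the principal minors of $A$, a contradiction. □

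Say that $M$ has the *Cartesian $P_0$-property* if all its compressions have nonnegative principal minors. Every positive semidefinite matrix has it.

THEOREM 5. *Let $M$ have the Cartesian $P_0$-property, $|M|,|q|\le1$ and $0<\varepsilon\le1$. Let $\Pi$ be the projection onto a product $C_1\times\cdots\times C_m$ of closed convex sets which contains $0$ and lies in the unit ball. Then a point with $|z-\Pi(z-Mz-q)|\le4\varepsilon$ can be found by $O(mn^2\log(2/\varepsilon))$ evaluations of $\Pi$.*

**Proof.** The Lemma applies to $(M+\varepsilon I)/2$ with $\Delta=(\varepsilon/2)^m$. Use the remark after Theorem 3, with this matrix and with $q/2$. It gives $z$ within $\varepsilon$ of the solution $z'$ of the corresponding variational inequality, which satisfies
$$z'=\Pi(z'-Mz'-\varepsilon z'-q).$$
Here $|F_\Pi(z')|\le\varepsilon|z'|\le\varepsilon$, and $F_\Pi$ has Lipschitz constant $3$. □

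**4. Equivalence with the real problem.** We now count time in the Turing model. For rational $p$ and $\sigma>0$, the oracle returns a rational point, of polynomial length, within $\sigma$ of $\Pi(p)$.

The algorithm below replaces each cone by finitely many of its points, in the spirit of Clarkson's method [5]. Since it cannot tell which cuts are valid, it runs the center of gravity method on both sides of every cut.

THEOREM 6. *Fix $d$. Let $M,q,\mu,\varepsilon$ be rational, with $|M|,|q|\le1$ and $0<\varepsilon\le1$. Suppose that (2) holds and that all $d_i\le d$. Then the solution of (1) can be located within $\varepsilon$ in time polynomial in the length of the data, given the projection oracle and $O(m\log(2n/\mu\varepsilon))$ calls to a solver for the real P-matrix problem. Conversely, the real P-matrix problem reduces in polynomial time to this one.*

**Proof.** Constants below may depend on $d$. After scaling $q$ and $\varepsilon$ we may suppose $|q|\le\mu/2$. Let $z^*$ be the solution and $w^*=q+Mz^*$. Complementarity holds in each block, so (2) gives $\mu|z^*|^2\le|z^*||q|$. Hence $|z^*|\le1/2$ and $|w^*|\le1$.

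For a sufficiently large integer constant $C$, put
$$\varepsilon_1=\mu\varepsilon/10,\qquad\theta=\mu\varepsilon_1^2/2,\qquad\eta=\theta/Cn,\qquad\sigma=\eta^2/20d.$$
Let $k$ be the least positive integer such that, with $T=mk$,
$$(2/3)^k<\Big(\frac{\sigma}{2d(T+1)}\Big)^d.\tag{4}$$
Then $k=O(\log(m/\sigma))$. Let $B_i$ be the ball of radius $\sigma$ about $z_i^*$.

For each block we keep a list of polytopes, called *pieces*, starting with the cube $[-1,1]^{d_i}$. Pieces of volume zero are discarded. A piece is *large* if its volume exceeds $(2/3)^k2^{d_i}$. We use Grünbaum's theorem [12]: a half space which does not contain the centroid of a convex body contains at most $1-1/e<2/3$ of its volume.

The algorithm performs $T$ rounds, each of three steps.

*Step 1: trimming.* Let $c$ be the centroid of a large piece in block $i$. Find points $c'$ and $g$ of the grid $(\sigma/2d)Z^{d_i}$, with $c'$ within $\sigma$ of $c$, and $g$ within $\sigma$ of the projection $p$ of $c'$ onto $K_i$. Put $a=c'-g$.

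If $|a|\le\eta$, accept $g$ as the *generator* of the piece. Otherwise intersect the piece with the half space
$$\{y;\ (a,y-g)\le|a|^2/2\},$$
and repeat as long as the piece is large.

This half space excludes $c$, since $(a,c-g)\ge|a|^2-\sigma|a|$. It contains $B_i$. Indeed $(c'-p,z_i^*-p)\le0$, so for $y\in B_i$
$$(a,y-g)\le\sigma|z_i^*-p|+2\sigma|a|\le10\sqrt d\,\sigma\le\eta^2/2.$$
Thus trimming never removes a point of $B_i$, and a piece and its ancestors are trimmed at most $k$ times in all. At the end of the step every large piece has a generator $g$. It satisfies $|g|\le2\sqrt d$, lies within $\sigma$ of $K_i$, and lies within $2\eta$ of the centroid.

*Step 2: a real problem.* Introduce a variable $\lambda_g$ for each generator and a variable $s_i$ for each block. Put $z_i=\sum\lambda_gg$, summed over block $i$, and $w=q+Mz$. Solve
$$0\le\lambda_g\ \perp\ (g,w_i)+s_i+\sigma\lambda_g\ge0,\qquad 0\le s_i\ \perp\ 1-\sum\lambda_g+\sigma s_i\ge0.\tag{5}$$

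Let $N$ be the matrix of (5). For any real vector $x=(\lambda,s)\ne0$, the sum of $x_j(Nx)_j$ over the indices of block $i$ equals
$$(z_i,(Mz)_i)+\sigma\Big(s_i^2+\sum\lambda_g^2\Big).$$
This is positive for some $i$: by (2) if $z\ne0$, and trivially if $z=0$. So $N$ reverses the sign of no nonzero vector, and is a P-matrix [7, Theorem 3.3.4].

*Step 3: splitting.* In each block with $w_i\ne0$, split every piece by the hyperplane
$$(y,w_i)=-s_i-\theta.\tag{6}$$

We claim that some round produces $z$ with $|z-z^*|<\varepsilon_1$.

First, the solution of (5) is bounded. Let $S=\max s_i$. Then $\sum\lambda_g\le1+\sigma S$ in each block, so $|w|=O(\sqrt n)(1+\sigma S)$. If $s_i>0$, then some $\lambda_g$ in block $i$ is positive, and so $s_i\le2\sqrt d\,|w|$. For large $C$ these inequalities give $S=O(\sqrt n)$, $|w|=O(\sqrt n)$ and $\sum\lambda_g\le2$.

It now follows from (5) that
$$(z_i,w_i)\le-s_i,\qquad(g,w_i)\ge-s_i-2\sigma.$$
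Also $(z_i,w_i^*)\ge-2\sigma$, because $z_i$ is within $2\sigma$ of $K_i$.

Suppose $|z-z^*|\ge\varepsilon_1$. By (2), some block $i$ has $(z_i-z_i^*,\,w_i-w_i^*)\ge2\theta$. Charge the round to that block. Expanding the product, and using $(z_i^*,w_i^*)=0$, gives
$$(z_i^*,w_i)\le-s_i-2\theta+2\sigma.$$
On the other hand, the centroid $c$ of every large piece of this block satisfies
$$(c,w_i)\ge-s_i-2\sigma-2\eta|w|.$$
For large $C$, therefore, the hyperplane (6) strictly separates $B_i$ from all these centroids.

By Grünbaum's theorem and induction, after $j\le k$ charges to block $i$ every piece meeting $B_i$ has volume at most $(2/3)^j2^{d_i}$. If the claim fails, some block receives $k$ charges. Distinct pieces of that block lie in distinct cells of an arrangement of at most $T$ hyperplanes, so there are at most $(T+1)^{d_i}$ of them. They cover $B_i$, whose volume is at least $(\sigma/d)^{d_i}$. This contradicts (4), and proves the claim.

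Compute $|F_\Pi(z)|$ within $\varepsilon_1$ for each of the $T$ points produced, and return the point with the least computed value. By (3), its true value is at most $5\varepsilon_1$, and its distance from $z^*$ is at most $10\varepsilon_1/\mu=\varepsilon$.

It remains to bound the time. There are polynomially many pieces, each with $O(T)$ facets. The generators and the trimming half spaces are built from a fixed grid. So the data of (5), its solution and the hyperplanes (6) have polynomial length, which does not accumulate from round to round. Volumes and centroids of polytopes of fixed dimension are computable in polynomial time.

For the converse, take $d_i=1$ and $K_i=R_+$. The Lemma gives a modulus of polynomial length for any normalized rational P-matrix. The exact solution is recovered by continued fractions, as in Theorem 4. □

Thus a polynomial algorithm for the real P-matrix problem would at once extend to all products of cones of bounded dimension, polyhedral or not. We do not know whether the bound on the dimensions can be removed from Theorem 6.

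**5. Nonexpansive maps and black-box reductions.** The maps which are nonexpansive in a given norm form a convex set. Theorem 1 therefore extends the bounds of [3, 13] from the $\ell_p$ norms to all norms.

THEOREM 7. *Let $\|\cdot\|$ be any known norm on $R^n$, and let $D$ be a known compact convex set of diameter at most $1/2$. For every nonexpansive $f:D\to D$ and $0<\varepsilon\le1$, a point with $\|u-f(u)\|\le\varepsilon$ can be found by $O(n^2\log(2n/\varepsilon))$ evaluations of $f$.*

**Proof.** Translate so that $0\in D$. By John's theorem some Euclidean norm is within a factor $\sqrt n$ of $\|\cdot\|$. Its nearest point map $r:R^n\to D$ has Lipschitz constant $\sqrt n$ for $\|\cdot\|$. Consider on $B$ the convex family
$$F(x)=x-(1-\varepsilon)f(r(x)),$$
where $f$ ranges over the nonexpansive self-maps of $D$. Its members have Lipschitz constant $\Lambda=2\sqrt n$, and have norm at least $1/2$ on $\partial B$. The choice $f=0$ gives the identity, of degree $1$.

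Suppose $\|F(x)\|\le s$. Put $u=r(x)$ and $v=(1-\varepsilon)f(u)\in D$. Then $\|x-v\|\le s$, and $\|u-v\|\le\sqrt n\,s$ since $r(v)=v$.

For two $\delta$-zeros $x,x'$ of one member it follows that $\varepsilon\|u-u'\|\le2\sqrt n\,\delta$, and so $\|x-x'\|\le4\sqrt n\,\delta/\varepsilon$. Take $\delta=\varepsilon^2/64n^{3/2}$. Theorem 1 applies with $\varepsilon/16n$ in place of $\varepsilon$, and returns $x$ with $s=\varepsilon/2\sqrt n$. Then
$$\|u-f(u)\|\le\sqrt n\,s+\varepsilon/2=\varepsilon.\qquad\square$$

Notice that this includes the spectral norm, and more generally the order-unit norm of any closed, pointed convex cone with nonempty interior.

The last theorem is a quantitative form of Clarke's inverse function theorem [4].

THEOREM 8. *Let $\mathcal J$ be a known compact convex set of nonsingular matrices, with $|J|,|J^{-1}|\le\kappa$ for $J\in\mathcal J$. Let $F:R^n\to R^n$ be Lipschitz, with derivative in $\mathcal J$ almost everywhere, and with $|F(0)|\le1$. Then for $0<\varepsilon\le1$ the zero of $F$ can be located within $\varepsilon$ by $O(n^2\log(2\kappa/\varepsilon))$ evaluations.*

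**Proof.** These maps form a convex set. Integration along almost every segment, followed by continuity, shows that $F(x)-F(x')=J(x-x')$ for some $J\in\mathcal J$. Apply Theorem 2 to the maps $F(2\kappa x)/2\kappa$. □

In particular, let $\Gamma_1,\dots,\Gamma_n$ be compact sets of row vectors, such that every matrix with its $i$-th row in $\Gamma_i$ has positive determinant. The determinant is linear in each row, so Theorem 8 applies with $\mathcal J$ the product of the convex hulls of the $\Gamma_i$. The real P-matrix problem is the case where $\Gamma_i$ consists of the $i$-th rows of $I$ and $M$. The generalized problem of Cottle and Dantzig [6] allows finitely many rows. Here each equation may be an arbitrary unknown Lipschitz function with gradients in $\Gamma_i$.

This bears on Conjecture 3 of [11], that the real P-matrix problem is UEOPL-hard. In black-box form, with the promise of a single line, that class contains the following task. One cell is marked in each row of a $2^k\times2^k$ table, and the first is known. A query tells whether a cell is marked and, if so, names the marked cell of the next row. The last marked cell is to be found. An adversary who reveals at most one new row per query forces $2^k-1$ queries.

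Suppose this task were encoded by a problem as in Theorem 3 or Theorem 8, in the following way:

(a) the known data do not depend on the table;

(b) the dimension, and the logarithms of the condition bound and of the inverse accuracy, are polynomial in $k$;

(c) each evaluation, and the decoding of an approximate solution, uses polynomially many queries.

Then polynomially many queries would solve the task. Hence no such encoding exists. The conjecture is not refuted, but it cannot be proved by inserting the given circuits as black boxes into a system of either kind.

## References

1. A. Berman, *Complementarity problem and duality over convex cones*, Canad. Math. Bull. **17** (1974), doi:10.4153/CMB-1974-004-9.

2. X. Chen and H. Qi, *Cartesian P-property and its applications to the semidefinite linear complementarity problem*, Math. Program. **106** (2006), 177–201.

3. X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, STOC 2024; arXiv:2403.19911.

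4. F. H. Clarke, *On the inverse function theorem*, Pacific J. Math. **64** (1976), 97–102.

5. K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM **42** (1995), 488–499.

6. R. W. Cottle and G. B. Dantzig, *A generalization of the linear complementarity problem*, J. Combin. Theory **8** (1970), 79–90.

7. R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

8. C. Daskalakis, G. Farina and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863.

9. F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

10. J. Fearnley, *How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time*, arXiv:2612.02217.

11. J. Fearnley, S. Gordon, R. Mehta and R. Savani, *Unique end of potential line*, arXiv:1811.03841.

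12. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

13. S. Haslebacher, J. Lill, P. Schnider and S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, FOCS 2025.

14. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

15. N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988), 285–318.

16. Z. Luo and N. Xiu, *Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Sci. China Ser. A **52** (2009), 1769–1784.

17. H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815.

18. R. Rado, *A theorem on general measure*, J. London Math. Soc. **21** (1946), 291–300.

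19. K. Sikorski, C. W. Tsay and H. Woźniakowski, *An ellipsoid algorithm for the computation of fixed points*, J. Complexity **9** (1993), 181–200.
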